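\documentclass[reqno,a4paper]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\PP}{\mathcal P}
\newcommand{\CC}{\mathcal C}
\newcommand{\ld}{\preceq_E}
\newcommand{\one}{\mathbf 1}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\tr}{\operatorname{tr}}

\title{Weak Optimal Transport: When Can Mass Move Continuously?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Strassen's theorem and the Kantorovich--Rubinstein formulas of weak optimal
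transport move mass in a single step. We determine when the same transport can
be carried out along continuous paths. For nondegenerate max-stable cones on
proper metric spaces, and for every weak transport distance on a compact metric
space, this is possible if and only if the dual potentials are \emph{local},
meaning that they can be glued along the boundary of an open set. Without
locality, on a compact space there is always a smallest closed set of jumps that
suffices.

In the translation-invariant case we identify the local problems as
semimartingale transport problems, and we show that the convex order is the only
nontrivial local order invariant under affine maps. Applications include
continuous martingales in CAT(0) spaces and in the spectra of uniform algebras.
\end{abstract}

\maketitle

\section{Introduction}

A weak transport problem, in the sense of Gozlan, Roberto, Samson and Tetali
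\cite{GRST}, charges a cost $C(x,\rho)$ for spreading the mass at $x$ according
to the law $\rho$. Its value is
\begin{equation}\label{wot}
 W_C(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int C(x,\pi_x)\,d\mu(x),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings and $\pi_x$ is the conditional law
given the first coordinate. Pramenkovi\'c \cite{Pr} showed that the dual
potentials can be taken convex, for all marginals, exactly when $C$ decreases in
the convex order. The same paper extends this to cones $E$ that are stable under
suprema. On compact spaces it recovers the dilation theorem of Strassen and
Meyer \cite{St,Me}: one has $\mu\ld\nu$, that is, $\mu(f)\le\nu(f)$ for all
$f\in E$, if and only if some coupling satisfies $\delta_x\ld\pi_x$. Yang and
Yang \cite{YY} proved that stability under maxima is also necessary for this
conclusion.

In the familiar examples more is true. Measures in convex order are joined by a
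continuous martingale, and measures in the usual stochastic order by a continuous
increasing process. On a finite partially ordered set, by contrast, mass has to
jump. Our aim is to find the property of the potentials that separates these two
situations.

Throughout, $(Y,d_Y)$ is a proper metric space (closed balls are compact) and
$p\ge1$. We write $\PP_p(Y)$ for the probabilities with finite $p$-th moment,
with the $p$-Wasserstein topology, and $\CC_p(Y)$ for the continuous functions
with $|f|\le c\,(1+d_Y(\cdot,y_0)^p)$ for some $c$ and $y_0$.

\begin{definition}\label{stable}
A set $F\subseteq\CC_p(Y)$ is a \emph{stable class} if
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} $F$ is convex, contains $0$ and is invariant under adding
constants;
\item\label{S2} $f\vee g\in F$ whenever $f,g\in F$;
\item\label{S3} $F$ is closed in the topology generated by the maps
$f\mapsto\rho(f)$, $\rho\in\PP_p(Y)$;
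\item\label{S4} $F$ separates points, and $|f_1|+\dots+|f_r|$ has compact
sublevel sets for some $f_1,\dots,f_r\in F$.
\end{enumerate}
A \emph{stable cone} is a stable class that is a cone.
\end{definition}

For compact $Y$, \ref{S3} says that $F$ is uniformly closed, and the second half
of \ref{S4} is automatic. Unlike \cite{Pr}, we work with continuous functions
and assume no representation formula for hulls. We put
\[
 D(\mu,\nu):=\sup_{f\in F}\ \mu(f)-\nu(f),\qquad C_F(x,\rho):=D(\delta_x,\rho).
\]
Then $D=W_{C_F}$, see Lemma \ref{onestep}. For a cone $E$, the value
$D(\mu,\nu)$ is $0$ if $\mu\ld\nu$ and $\infty$ otherwise. The $1$-Lipschitz
functions give the Kantorovich--Rubinstein distance, and the convex
$1$-Lipschitz functions give its barycentric version. On a compact space,
\emph{every} weak transport distance arises from a stable class, see
Proposition \ref{general}.

\begin{definition}\label{local}
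A stable class $F$ is \emph{local} if, for every bounded open set $U$ and all
$f,g\in F$ with $g\le f$ on $\partial U$, it contains the function
\begin{equation}\label{glue}
 u:=\begin{cases} f\vee g&\text{on }U,\\ f&\text{on }Y\setminus U.\end{cases}
\end{equation}
\end{definition}

Call a process $(X_t)_{t\in[0,1]}$ in $Y$ an \emph{$E$-submartingale} if the
processes $f(X)$, $f\in E$, are submartingales in a common filtration to which
$X$ is adapted. Our first main result is Strassen's theorem with continuous
paths.

\begin{theorem}\label{main1}
Let $E$ be a stable cone on $Y$. If $E$ is local, then for all
$\mu,\nu\in\PP_p(Y)$ with $\mu\ld\nu$ there is a continuous $E$-submartingale
with $X_0\sim\mu$ and $X_1\sim\nu$. Conversely, if such a process exists for
every ordered pair, then $E$ is local.
\end{theorem}

The second main result allows both costs and jumps. Suppose that
$D(\mu,\nu)<\infty$. Consider adapted c\`adl\`ag processes
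$(X_t,A_t)_{t\in[0,1]}$ with $X_0\sim\mu$ and $X_1\sim\nu$, where $A$ is
nondecreasing, $A_0=0$, and
\[
 f(X)+A\ \text{ is a submartingale for every }f\in F.
\]
We think of $A_t$ as the cost paid up to time $t$. Necessarily
$\EE A_1\ge D(\mu,\nu)$, and we call $(X,A)$ a \emph{geodesic} if equality
holds. For a cone, a geodesic is an $E$-submartingale together with $A=0$.

A \emph{jump set} is a closed set $J\subseteq Y\times Y$ containing the diagonal
such that $J(K):=\{y:(x,y)\in J\text{ for some }x\in K\}$ is compact for every
compact $K$. We call $F$ \emph{$J$-local} if Definition \ref{local} holds with
$\partial U$ replaced by the larger set $J(\overline U)\setminus U$.

\begin{theorem}\label{main2}
Let $F$ be a stable class, and assume that $Y$ is compact or that $F$ is a cone.
For a jump set $J$ the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item\label{mi} $F$ is $J$-local.
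\item\label{mii} Any $\mu,\nu\in\PP_p(Y)$ with $D(\mu,\nu)<\infty$ are joined by
a geodesic such that, almost surely, $(X_{t-},X_t)\in J$ for all $t\in(0,1]$.
\end{enumerate}
If some jump set has these properties, then there is a smallest one. This is
always the case when $Y$ is compact.
\end{theorem}

Theorem \ref{main1} is the case where $J$ is the diagonal. The smallest jump set
plays the role of the support of a L\'evy measure; for a finite partial order it
is the Hasse diagram together with the diagonal. No generator, smooth structure
or modulus of continuity is assumed in either theorem. When $F$ is local and
translation invariant, a differential description follows: continuous geodesics
are semimartingales, and $F$ is described by second-order differential
inequalities (Theorem \ref{invariant}). We make no claim that geodesics can be
chosen Markov.

The closest precedent is linear. For the excessive functions of a single Markov
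process, in the setting of balayage spaces, continuity of paths corresponds to
the \emph{local truncation property} of Bliedtner and Hansen \cite{BH}, and
Definition \ref{local} is modelled on it. Rost's embedding theorem \cite{Ro}
then realizes the order by stopping that process. For a general stable class
there is no underlying process to stop. Particular nonlinear cones have been
studied with tools specific to them: convex functions on suitably convex
manifolds by \'Emery and Mokobodzki \cite{EM}, and plurisubharmonic functions,
through approximation by analytic discs, by Bu and Schachermayer \cite{BS} and
Poletsky \cite{Po}. Our proof borrows two ideas. Lemma \ref{split} is in the
spirit of the localization of Jensen measures by Gamelin and Sibony \cite{GS},
and the use of a random time change to gain tightness goes back to Kurtz
\cite{Ku}.

\medskip

Section \ref{prelim} treats one-step duality and the passage from discrete to
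continuous time. The main theorems are proved in Section \ref{proofs}. Section
\ref{inv} concerns translation-invariant classes, Section \ref{apps} gives
applications, and Section \ref{gen} shows that our framework covers all weak
transport distances on compact spaces.

\section{Preliminary Results}\label{prelim}

In Sections \ref{prelim} and \ref{proofs}, $F$ is as in Theorem \ref{main2} and
$C:=C_F$. We also use $D$ for pairs of finite measures of equal mass. By
\ref{S1}, \ref{S3} and the Hahn--Banach theorem, a function $f\in\CC_p(Y)$
satisfies
\begin{equation}\label{bipolar}
 f\in F\iff \mu(f)-\nu(f)\le D(\mu,\nu)\ \text{ for all }\mu,\nu\in\PP_p(Y).
\end{equation}
Indeed, a signed measure that separates $f$ from $F$ must annihilate the
constants. By \ref{S3}, $F$ is closed under uniform limits and under monotone
limits that belong to $\CC_p(Y)$.

\subsection{One-Step Duality}
For cones, the following is the dilation theorem; see \cite{St,Me}, and
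\cite{Ci} for noncompact versions. We include a proof for our setting.

\begin{lemma}\label{onestep}
The functional $I(\pi):=\int C(x,\pi_x)\,d\pi(x,y)$ is lower semicontinuous on
$\PP_p(Y\times Y)$, and $D(\mu,\nu)=\min_{\pi\in\Pi(\mu,\nu)}I(\pi)$ for all
$\mu,\nu\in\PP_p(Y)$.
\end{lemma}

\begin{proof}
Clearly $D(\mu,\nu)\le I(\pi)$. The function $C$ is a supremum of continuous
functions on a separable metric space. Hence there are $f_1=0,f_2,\ldots\in F$
with $C(x,\rho)=\sup_i f_i(x)-\rho(f_i)$. Let $I_n$ be obtained from $I$ by
using only $\mathbf f=(f_1,\dots,f_n)$. Then $I_n\uparrow I$ and
\[
 I_n(\pi)=\sup_\alpha\int\alpha(x)\cdot(\mathbf f(x)-\mathbf f(y))\,d\pi(x,y),
\]
where $\alpha$ ranges over the continuous maps from $Y$ to the unit simplex of
$\R^n$. In particular, $I_n$ and $I$ are lower semicontinuous.

Since $\Pi(\mu,\nu)$ is compact, the minimax theorem allows us to exchange
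$\min_\pi$ and $\sup_\alpha$. Classical Kantorovich duality then gives
\[
 \min_\pi I_n(\pi)=\sup_{\alpha,a}\ \mu(\alpha\cdot\mathbf f-a)-\nu(g_{\alpha,a}),
 \qquad g_{\alpha,a}(y):=\sup_x\ \alpha(x)\cdot\mathbf f(y)-a(x),
\]
with $a$ bounded and continuous. The function $g=g_{\alpha,a}$ is a Lipschitz
function of $\mathbf f$, so it lies in $\CC_p(Y)$. It is an increasing limit of
finite maxima of members of $F$, so it lies in $F$. Since
$\alpha\cdot\mathbf f-a\le g$, we get $\min_\pi I_n\le D(\mu,\nu)$. The nonempty
compact sets $\{I_n\le D(\mu,\nu)\}\subseteq\Pi(\mu,\nu)$ decrease, and any
$\pi$ in their intersection satisfies $I(\pi)\le D(\mu,\nu)$.
\end{proof}

\subsection{Chains}
Fix $\mu,\nu\in\PP_p(Y)$ with $D(\mu,\nu)<\infty$.

\begin{definition}
A \emph{chain} is a random vector $X=(X_0,\dots,X_N)$ with $X_0\sim\mu$ and
$X_N\sim\nu$ such that the laws $P_k:=\Law(X_{k+1}\mid X_0,\dots,X_k)$ belong to
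$\PP_p(Y)$ almost surely and
\[
 A_k:=\sum_{j<k}C(X_j,P_j)\quad\text{satisfies}\quad\EE A_N\le D(\mu,\nu).
\]
The pairs $(X_k,X_{k+1})$ are its \emph{steps}.
\end{definition}

Lemma \ref{onestep} provides a chain with $N=1$. For every chain, $A$ is
predictable and $f(X_k)+A_k$ is a submartingale for each $f\in F$. If $f$ is
bounded below, this follows from $f(X_k)\le P_k(f)+C(X_k,P_k)$, with
integrability obtained by backward induction. For general $f$, apply monotone
convergence to $f\vee(-m)$; the expectations stay above $\mu(f)$.

For a finite sequence $z$ in a metric space and $\delta>0$, a
\emph{$\delta$-oscillation} is an index interval $[k,l]$ such that $z_k$ and
$z_l$ are at distance at least $\delta$. Let $O_\delta(z)$ be the largest number
of $\delta$-oscillations with disjoint interiors. We give $Y\times\R$ the sum
metric and write $Z_k:=(X_k,A_k)$.

\begin{lemma}\label{tight}
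For every $\delta>0$, the random variables $A_N$, $\max_k d_Y(X_k,y_0)$ and
$O_\delta(Z)$ are bounded in probability, uniformly over all chains.
\end{lemma}

\begin{proof}
For $A_N$ this is Markov's inequality. For $f\in F$, the submartingale
$M^f=f(X)+A$ satisfies $\EE M^f_0=\mu(f)$ and
$\EE|M^f_N|\le\nu(|f|)+D(\mu,\nu)$. By Doob's inequalities, $\max_k|M^f_k|$ and
the number of crossings of any fixed interval by $M^f$ are uniformly bounded in
probability. The second half of \ref{S4} now gives the bound on
$\max_kd_Y(X_k,y_0)$.

An $\eta$-oscillation of a real sequence in a bounded range crosses one of
finitely many fixed intervals of length $\eta/3$. So $O_\eta(M^f)$ is uniformly
bounded in probability for every $\eta>0$. Outside an event of small
probability, $Z$ stays in a fixed compact set $K\subseteq Y\times\R$. The
functions $(x,a)\mapsto f(x)+a$, $f\in F$, separate points. By compactness there
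are $g_1,\dots,g_r\in F$ and $\eta>0$ such that any two points of $K$ at
distance at least $\delta$ are separated by at least $\eta$ by one of the
corresponding functions. If $Z$ stays in $K$, we therefore have
$O_\delta(Z)\le\sum_jO_\eta(M^{g_j})$.
\end{proof}

\subsection{From Chains to Paths}

\begin{lemma}\label{limit}
For every sequence of chains $X^n$ there is a geodesic $(X,A)$ from $\mu$ to
$\nu$ with the following property. If $G\subseteq Y\times Y$ is closed, contains
the diagonal, and contains all steps of $X^n$ with probability tending to one,
then almost surely $(X_{t-},X_t)\in G$ for all $t$.
\end{lemma}

\begin{proof}
\emph{Step 1: a time change.}
Consider one chain. For $m\ge1$ put $T^m_0=0$. Let $T^m_{j+1}$ be the first
$k>T^m_j$ at which $Z_k$ is at distance at least $1/m$ from $Z_{T^m_j}$, and
$\infty$ if there is none. We let the chain rest at the index $k$ for the time
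\[
 h_k:=\sum_{m\ge1}\sum_{j\ge0}2^{-m-j-2}\,\one_{\{T^m_j=k\}}.
\]
These times are adapted, $h_0>0$, and $\sum_kh_k\le1/2$. For $t\in[0,1]$, let
$k(t)$ be the first $k$ with $h_0+\dots+h_k>t$, and $N$ if there is none. Then
$k(t)$ is a stopping time, $k(0)=0$, and $k(t)=N$ for $t\ge1/2$. The process
$\widetilde Z_t=(\widetilde X_t,\widetilde A_t):=Z_{k(t)}$ is c\`adl\`ag and has
two properties.

First, if $Z_k\ne Z_{k-1}$, then for all large $m$ the index $k$ is one of the
$T^m_j$, so $h_k>0$. Hence every jump of $\widetilde X$ is a step of the chain.
Second, for each $m$ the finite $T^m_j$ cut $[0,1]$ into intervals of length at
least $2^{-m-O_{1/m}(Z)-2}$, and on each of them $\widetilde Z$ oscillates by at
most $2/m$.

\emph{Step 2: the limit.}
By the second property and Lemma \ref{tight}, the processes $\widetilde Z^n$
satisfy the tightness criterion in the Skorokhod space
\cite[Corollary 3.7.4]{EK}. Let $(X,A)$ be a limit in law along a subsequence,
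with its natural filtration. Then $X_0\sim\mu$, $X_1\sim\nu$, $A$ is
nondecreasing with $A_0=0$, and $\EE A_1\le D(\mu,\nu)$. The paths all of whose
jumps lie in $G$ form a closed subset of the Skorokhod space. The assertion
about $G$ thus follows from the first property and the portmanteau theorem.

\emph{Step 3: the submartingale property.}
Let $S$ be the dense set of times at which $(X,A)$ is almost surely continuous;
it contains $0$ and $1$. Let $f\in F$ be bounded below and let $s<t$ lie in $S$.
Let $H$ be a continuous $[0,1]$-valued function of the values of the path at
finitely many times in $S\cap[0,s]$. We claim that
\begin{equation}\label{sub}
 \EE\big[H\,(f(X_t)-f(X_s)+A_t-A_s)\big]\ge0 .
\end{equation}

If $F$ is a cone, all $A^n$ vanish. The variables $f(\widetilde X^n_t)$ lie
between $\inf f$ and conditional expectations of $f(\widetilde X^n_1)$, whose
law does not depend on $n$. They are therefore uniformly integrable, and
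\eqref{sub} follows from optional sampling for the chains.

If $Y$ is compact, fix $\lambda>0$ and stop the chain at the first $k<N$ with
$A_{k+1}>\lambda$, if there is one. This is a stopping rule because $A$ is
predictable. It stops the chain early with probability at most
$D(\mu,\nu)/\lambda$, and the stopped cost never exceeds $\lambda$. Optional
sampling gives
\[
 \EE\Big[H\,\big(f(\widetilde X^n_t)-f(\widetilde X^n_s)
 +(\widetilde A^n_t-\widetilde A^n_s)\wedge\lambda\big)\Big]
 \ge-4\|f\|_\infty D(\mu,\nu)/\lambda .
\]
Letting $n\to\infty$ and then $\lambda\to\infty$ proves \eqref{sub}.

Thus $f(X)+A$ is a submartingale along $S$. It is bounded below and has a last
element, so it is uniformly integrable, and right-continuity extends the
property to all times. Functions that are not bounded below are treated by
monotone convergence, as for chains. Hence $(X,A)$ is a geodesic.
\end{proof}

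\section{Proof of the Main Theorems}\label{proofs}

Give $Y\times Y$ the maximum metric, and let $J^\varepsilon$ be the closed
$\varepsilon$-neighbourhood of $J$. Locality enters only through the next lemma.
Although there is no process yet, it lets us stop the transport from $x$ to
$\rho$ when it leaves a small ball, at no extra cost.

\begin{lemma}\label{split}
Let $F$ be $J$-local, $\varepsilon>0$ and $C(x,\rho)<\infty$. There is
$\kappa\in\PP_p(Y\times Y)$, with first marginal $\kappa^1$ and second marginal
$\rho$, such that
\begin{enumerate}[label=(\alph*)]
\item\label{a} $C(x,\kappa^1)+I(\kappa)\le C(x,\rho)$;
\item\label{b} $(x,z)\in J^\varepsilon$ for $\kappa^1$-almost every $z$;
\item\label{c} for $\kappa$-almost every $(z,y)$, $d_Y(x,z)<\varepsilon$ implies
$y=z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U$ be the open $\varepsilon$-ball around $x$, and consider the compact set
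$B:=J(\overline U)\setminus U$. If $B$ is empty, then $t\one_U\in F$ for all
$t>0$. So $\rho(U)=1$, and we take $\kappa=(\mathrm{id},\mathrm{id})_\#\rho$.

Otherwise, consider the pairs of positive measures $(\rho',\sigma)$ such that
$\rho'\le\rho|_U$, $\sigma$ is carried by $B$, and $\rho'+\sigma$ has mass one.
They form a weakly compact convex set. For such a pair and $f,g\in F$ put
\[
 \Phi(\rho',\sigma;f,g):=g(x)-\rho(f)-(\rho'+\sigma)(g-f).
\]
This is affine and continuous in $(\rho',\sigma)$ and affine in $(f,g)$, and
\[
 \sup_{f,g\in F}\Phi=C(x,\rho'+\sigma)+D(\sigma,\rho-\rho').
\]

Fix $f,g$. Adding a constant to $g$ does not change $\Phi$, so we may assume
that $\max_B(g-f)=0$. The function $u$ in \eqref{glue} then belongs to $F$. Let
$\rho'$ be the restriction of $\rho$ to $U\cap\{g>f\}$, and let $\sigma$ put the
remaining mass at a point of $B$ where $g=f$. For this choice,
\[
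 \Phi=g(x)-\rho(u)\le u(x)-\rho(u)\le C(x,\rho).
\]
By the minimax theorem there is a single pair $(\rho',\sigma)$ with
\[
 C(x,\rho'+\sigma)+D(\sigma,\rho-\rho')\le C(x,\rho).
\]

Let $\pi$ be an optimal coupling of $\sigma$ and $\rho-\rho'$ from Lemma
\ref{onestep}, and put $\kappa:=(\mathrm{id},\mathrm{id})_\#\rho'+\pi$. Since
$U$ and $B$ are disjoint, $\kappa_z=\delta_z$ on $U$ and $\kappa_z=\pi_z$ on
$B$. This gives \ref{a} and \ref{c}. Property \ref{b} holds because $\kappa^1$
is carried by $J(\overline U)$.
\end{proof}

Fix again $\mu,\nu$ with $D(\mu,\nu)<\infty$. A \emph{refinement} of a chain is
a chain obtained by inserting further random points at deterministic positions.

\begin{lemma}\label{refine}
Let $F$ be $J$-local and $\varepsilon>0$. Every chain has a refinement all of
whose steps lie in $J^\varepsilon$ with probability at least $1-\varepsilon$.
\end{lemma}

\begin{proof}
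The triples $(x,\rho,\kappa)$ in Lemma \ref{split} form a Borel set, since $C$
and $I$ are lower semicontinuous and \ref{b}, \ref{c} are closed conditions. By
the Jankov--von Neumann theorem we can choose $\kappa=\kappa(x,\rho)$ in a
universally measurable way. We take $\kappa(x,\delta_x)=\delta_{(x,x)}$.

To \emph{split} the step $(X_k,X_{k+1})$, use an independent uniform variable to
sample a point $V$ from the conditional law, under $\kappa(X_k,P_k)$, of the
first coordinate given that the second equals $X_{k+1}$. Insert $V$ between
$X_k$ and $X_{k+1}$. Given $X_0,\dots,X_k$, the pair $(V,X_{k+1})$ has law
$\kappa(X_k,P_k)$. The transition laws of all other steps are unchanged. By
\ref{a}, the result is a chain.

By Lemma \ref{tight} there is $M$ such that
$\Prob(O_\varepsilon(X)\ge M)\le\varepsilon$ for every chain. Split each step of
the given chain $M$ times, always splitting the last of its pieces. The step
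$(X_k,X_{k+1})$ becomes
\[
 X_k=V_0,\ V_1,\ \dots,\ V_M,\ X_{k+1}.
\]
By \ref{b}, the first $M$ of these steps lie in $J^\varepsilon$. Suppose that
$d_Y(V_{j-1},V_j)<\varepsilon$ for some $j$. Then by \ref{c} the conditional law
of $X_{k+1}$ at that stage is $\delta_{V_j}$. Hence $V_j=\dots=V_M=X_{k+1}$, and
the last step lies on the diagonal. The new chain can therefore have a step
outside $J^\varepsilon$ only if it has $M$ steps of length at least
$\varepsilon$. This has probability at most $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
\emph{Step 1: construction of geodesics.}
Suppose that $F$ is $J_i$-local for each member of a sequence of jump sets
$J_1,J_2,\dots$. We construct a geodesic from $\mu$ to $\nu$ with all jumps in
$\bigcap_iJ_i$. Taking $J_i=J$ then proves that \ref{mi} implies \ref{mii}.

Choose indices $i_n$ such that every $i$ occurs infinitely often. Start from any
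chain $X^0$, and let $X^n$ be the refinement of $X^{n-1}$ given by Lemma
\ref{refine} for $J_{i_n}$ and $\varepsilon=2^{-n}$. All these chains can be
defined on one probability space. Almost surely,
\begin{enumerate}[label=(\arabic*)]
\item\label{p1} for all large $n$, every step of $X^n$ is within $2^{-n}$ of
$J_{i_n}$;
\item\label{p2} $\sup_nO_\delta(X^n)<\infty$ for every $\delta>0$.
\end{enumerate}
Here \ref{p1} is the Borel--Cantelli lemma. Property \ref{p2} holds because
$O_\delta(X^n)$ is nondecreasing in $n$ and bounded in probability.

Fix such an outcome, an index $i$ and $\eta>0$. We claim that all steps of $X^n$
lie in $J_i^{3\eta}$ for \emph{all} large $n$.

Let $(x,y)\notin J_i^{3\eta}$ be a step of some $X^n$; in particular
$d_Y(x,y)>3\eta$. By \ref{p1}, a later chain replaces it by a sequence from $x$
to $y$ whose steps lie in $J_i^\eta$. If every point of this sequence were
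within $\eta$ of $x$ or of $y$, one of its steps would be within $\eta$ of
$(x,y)$. This would give $(x,y)\in J_i^{2\eta}$. Hence some inserted point is at
distance more than $\eta$ from both $x$ and $y$, and it divides the step into
two $\eta$-oscillations.

Now take a family of $O_\eta(X^n)$ oscillations of $X^n$ with disjoint
interiors. The step $(x,y)$ is contained in at most one of them and does not
overlap the others. Discard that one, if it exists, and add the two new
oscillations. This shows that $O_\eta(X^{n'})>O_\eta(X^n)$ for some $n'>n$. By
\ref{p2} this is impossible for large $n$, and the claim follows.

Thus, for each $i$ and $m$, the closed set $J_i^{1/m}$ contains all steps of
$X^n$ with probability tending to one. The geodesic of Lemma \ref{limit} has all
its jumps in $\bigcap_{i,m}J_i^{1/m}=\bigcap_iJ_i$.

\emph{Step 2: \ref{mii} implies \ref{mi}.}
Let $U$ be bounded and open, and let $f,g\in F$ satisfy $g\le f$ on
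$J(\overline U)\setminus U$. Since $F$ is uniformly closed, we may lower $g$ by
a small constant and assume that this inequality is strict. Then
$K:=\overline U\cap\{g\ge f\}$ is a compact subset of $U$, and the function $u$
in \eqref{glue} satisfies
\[
 u\ge f\ \text{ on }Y,\qquad u=f\ \text{ off }K,\qquad
 u=f\vee g\ \text{ on }J(\overline U).
\]
Let $D(\mu,\nu)<\infty$ and let $(X,A)$ be as in \ref{mii}. We may assume that
the filtration satisfies the usual conditions. Put $\tau_0=0$ and
\[
 \tau_{2k+1}=\inf\{t\ge\tau_{2k}:X_t\in K\}\wedge1,\qquad
 \tau_{2k+2}=\inf\{t\ge\tau_{2k+1}:X_t\notin U\}\wedge1 .
\]
The paths are c\`adl\`ag and $K$ is at positive distance from $Y\setminus U$, so
$\tau_k=1$ eventually.

If $\tau_{2k}<\tau_{2k+1}$, then $X_{\tau_{2k}}\notin K$. So the increment of
$u(X)$ over $[\tau_{2k},\tau_{2k+1}]$ is at least that of $f(X)$. If
$\tau_{2k+1}<\tau_{2k+2}$, then $X_{\tau_{2k+1}}\in K$ and
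$X_{\tau_{2k+2}-}\in\overline U$, whence $X_{\tau_{2k+2}}\in J(\overline U)$. So
the increment of $u(X)$ over $[\tau_{2k+1},\tau_{2k+2}]$ equals that of
$(f\vee g)(X)$. Optional sampling on each interval gives
\[
 \mu(u)\le\EE\,u(X_{\tau_k})+\EE A_1\qquad\text{for all }k.
\]
The positive parts of $u(X_{\tau_k})$ are bounded by conditional expectations of
$(f\vee g\vee0)(X_1)+A_1$, so they are uniformly integrable. Fatou's lemma
yields $\mu(u)\le\nu(u)+D(\mu,\nu)$. By \eqref{bipolar}, $u\in F$.

\emph{Step 3: the smallest jump set.}
Suppose that $F$ is $J$-local for at least one jump set. For compact $Y$, the
set $Y\times Y$ qualifies by \ref{S2}. The intersection $J_*$ of all such jump
sets is a jump set. By the Lindel\"of property it is the intersection of
countably many of them. It satisfies \ref{mii} by Step 1, and hence \ref{mi} by
Step 2.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main1}]
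Apply Theorem \ref{main2} to the diagonal $J$, for which
$J(\overline U)\setminus U=\partial U$.
\end{proof}

\begin{remark}\label{sheaf}
A stable class is local whenever it contains every function of $\CC_p(Y)$ that
agrees near each point with one of its members. Indeed, after lowering $g$
slightly, the function \eqref{glue} agrees near each point with $f$ or with
$f\vee g$.
\end{remark}

\begin{remark}
Neither half of \ref{S4} can be dropped. For the first, take the constants on a
compact space that is connected but not path connected. For the second, give
$\R^2\setminus\{0\}$ a proper metric and let $E$ consist of the functions in
$\CC_p$ that are nondecreasing along horizontal segments. This cone is local and
separates points, and $\delta_{(-1,0)}\ld\delta_{(1,0)}$ by continuity. Since
$\pm\arctan y_2\in E$, an $E$-submartingale between these points stays on the
horizontal axis, so it must jump.
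\end{remark}

\section{Invariance Considerations}\label{inv}

Let $F$ be a translation-invariant stable class on the torus $\T^d$, or a
translation-invariant stable cone on $\R^d$. By \eqref{bipolar} and Fubini's
theorem, $F$ is closed under convolution with compactly supported mollifiers.
For $b\in\R^d$ and a positive semidefinite matrix $a$, put
\[
 L_{b,a}f:=b\cdot\nabla f+\tfrac12\tr(a\nabla^2f),\qquad
 \ell(b,a):=\sup\{-L_{b,a}f(0):f\in F\text{ smooth}\}.
\]
The Lagrangian $\ell$ is sublinear and lower semicontinuous, with values in
$[0,\infty]$. If $F$ is a cone, then $\ell$ vanishes on a closed convex cone
$\mathcal K$ and is infinite elsewhere.

For a continuous semimartingale $X$, write its drift as $\int b_t\,d\Lambda_t$
and its quadratic covariation as $\int a_t\,d\Lambda_t$, with $\Lambda$
continuous, adapted and nondecreasing. The action
\[
 \mathcal A(X):=\EE\int_0^1\ell(b_t,a_t)\,d\Lambda_t
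\]
does not depend on the choice of $\Lambda$. Minimizing such an action is a
semimartingale transport problem of the kind studied in \cite{TT}. We show that
locality forces this form. For monotone semigroups, an analogous passage from
locality to second-order equations is due to Alvarez, Guichard, Lions and Morel
\cite{AGLM}.

\begin{theorem}\label{invariant}
Let $F$ be as above and local.
\begin{enumerate}[label=(\roman*)]
\item\label{i1} If $(X,A)$ is a geodesic from $\mu$ to $\nu$ and $X$ is
continuous, then $X$ is a semimartingale and $\mathcal A(X)\le D(\mu,\nu)$.
\item\label{i2} Let $f\in\CC_p$ be bounded above by a member of $F$. Then
$f\in F$ if and only if $L_{b,a}f\ge-\ell(b,a)$ in the sense of distributions
whenever $\ell(b,a)<\infty$.
\item\label{i3} On $\T^d$ we have $D(\mu,\nu)=\min\mathcal A(X)$, the minimum
being over continuous semimartingales with $X_0\sim\mu$ and $X_1\sim\nu$.
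\end{enumerate}
\end{theorem}

\begin{proof}
On the torus we lift paths to $\R^d$ and regard functions as periodic. Let
$\mathcal G$ be the closed convex set of pairs $(q,H)$, with $q\in\R^d$ and $H$
symmetric, such that
\begin{equation}\label{jet}
 b\cdot q+\tfrac12\tr(aH)+\ell(b,a)\ge0\qquad\text{for all }(b,a).
\end{equation}
It contains $(\nabla f(x),\nabla^2f(x))$ for every $x$ and every smooth
$f\in F$. Hence
\begin{equation}\label{support}
 \ell(b,a)=\sup_{(q,H)\in\mathcal G}\ -b\cdot q-\tfrac12\tr(aH).
\end{equation}
It also contains $(0,H)$ for all $H\ge0$. If its interior were empty, it would
therefore lie in a hyperplane $\{b\cdot q=0\}$ with $b\neq0$. All members of $F$
would then be constant in the direction $b$, contradicting \ref{S4}. So
$\mathcal G$ has interior points, and at these \eqref{jet} is strict for
$(b,a)\ne0$. Call a quadratic polynomial $\phi$ \emph{strict at $x$} if
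$(\nabla\phi(x),\nabla^2\phi)$ is an interior point of $\mathcal G$.

\emph{Step 1: if $\phi$ is strict at $x$, then on some closed ball $\overline V$
around $x$ it is a uniform limit of members of $F$.}
By the Hahn--Banach theorem and Lemma \ref{onestep}, it suffices to find
$\overline V$ such that $\phi(y)\le\rho(\phi)+C_F(y,\rho)$ for all
$y\in\overline V$ and $\rho\in\PP(\overline V)$. Suppose that this fails for
$y_n,\rho_n$ in balls shrinking to $x$. Put
\[
 b_n=\int(z-y_n)\,d\rho_n(z),\qquad a_n=\int(z-y_n)^{\otimes2}\,d\rho_n(z),
 \qquad s_n=|b_n|+\tr a_n .
\]
Here $s_n>0$, since $\rho_n\ne\delta_{y_n}$. Along a subsequence,
$(b_n,a_n)/s_n\to(b,a)\ne0$. By Taylor's formula,
$(\rho_n(h)-h(y_n))/s_n\to L_{b,a}h(x)$ for every smooth $h$. For smooth
$f\in F$ we have $\phi(y_n)-\rho_n(\phi)>f(y_n)-\rho_n(f)$, and so
$-L_{b,a}\phi(x)\ge-L_{b,a}f(x)$. Taking the supremum over $f$ gives
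$L_{b,a}\phi(x)+\ell(b,a)\le0$, which contradicts strictness.

\emph{Step 2: proof of \ref{i1}.}
Let $\phi$ and $V$ be as in Step 1. Then $\phi(X)+A$ is a submartingale between
any stopping time and the next exit of $X$ from $V$. The polynomials that are
strict at $x$ form a nonempty open set, so they span all quadratic polynomials.
Thus each point has a neighbourhood in which the coordinates of $X$ evolve as
semimartingales. By localization, $X$ is a semimartingale.

Let $\widehat A$ be the compensator of $A$, and let $\alpha$ be the density of
its absolutely continuous part with respect to $\Lambda$. We apply It\^o's
formula and the uniqueness of the Doob--Meyer decomposition, using rational
starting times and countably many balls. This gives, almost surely,
\[
 \alpha_t\ge-L_{b_t,a_t}\phi(X_t)\quad\text{for $d\Lambda$-almost every $t$ such
 that $\phi$ is strict at }X_t .
\]
Let $\phi$ range over the quadratic polynomials with rational coefficients. By
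\eqref{support}, we obtain $\alpha_t\ge\ell(b_t,a_t)$. Hence
$\mathcal A(X)\le\EE\widehat A_1=\EE A_1=D(\mu,\nu)$.

\emph{Step 3: proof of \ref{i2} and \ref{i3}.}
Members of $F$ satisfy the inequalities in \ref{i2} by mollification.
Conversely, let $f$ satisfy them, with $f\le g\in F$. After mollifying both
functions we may assume that $f$ is smooth. Let $D(\mu,\nu)<\infty$, and let
$(X,A)$ be a geodesic with continuous $X$, given by Theorem \ref{main2}. By
\ref{i1} and It\^o's formula there are stopping times $\tau_n$, eventually equal
to $1$, with
\begin{equation}\label{ito}
 \mu(f)\le\EE f(X_{\tau_n})+\mathcal A(X).
\end{equation}
The positive parts of $f(X_{\tau_n})$ are bounded by conditional expectations of
$(g\vee0)(X_1)+A_1$. So $\mu(f)\le\nu(f)+D(\mu,\nu)$, and $f\in F$ by
\eqref{bipolar}.

On the torus, \eqref{ito} holds for every smooth $f\in F$ and every continuous
semimartingale from $\mu$ to $\nu$, and $f$ is bounded. This gives
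$D(\mu,\nu)\le\mathcal A(X)$. Together with \ref{i1} and Theorem \ref{main2}, it
proves \ref{i3}.
\end{proof}

For a local cone $E$ on $\R^d$, every ordered pair is thus joined by a
continuous semimartingale with characteristics in $\mathcal K$. By \ref{S4},
$\mathcal K$ contains no line. For $d=1$ it is therefore spanned by at most two
rays, and at most two inequalities $bf'+\frac a2f''\ge0$ are needed in \ref{i2}.
The increasing, convex and increasing convex functions are three such cases. In
every dimension, symmetry singles out convexity.

\begin{corollary}
A local stable cone on $\R^d$ that is invariant under all invertible affine maps
is either $\CC_p(\R^d)$ or the cone of convex functions in $\CC_p(\R^d)$.
\end{corollary}

\begin{proof}
The cone $\mathcal K$ is invariant under $(b,a)\mapsto(Tb,TaT^{\top})$ for
invertible $T$. Taking $T=\pm\varepsilon\,\mathrm{Id}$, dividing by
$\varepsilon$ and letting $\varepsilon\to0$, we see that $(b,a)\in\mathcal K$
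implies $(\pm b,0)\in\mathcal K$. Hence $b=0$.

If $\mathcal K=\{0\}$, all continuous $E$-submartingales are constant. The order
is then equality, and $E=\CC_p(\R^d)$ by \eqref{bipolar}. Otherwise $\mathcal K$
contains $(0,a)$ for every $a\ge0$ of rank one, and so for every $a\ge0$. All
members of $E$ are then convex. A nonconstant member has a nonconstant affine
minorant, which lies in $E$ by Theorem \ref{invariant}\ref{i2}. By invariance,
$E$ contains all affine functions. By \ref{S2} and \ref{S3}, it contains all
convex functions in $\CC_p(\R^d)$.
\end{proof}

\section{Applications}\label{apps}

\subsection{Restricting the Dual Problem}
Let $Y$ be compact. Let $\mathcal E$ be a semi-stable cone in the sense of
\cite{Pr}: a convex cone of bounded lower semicontinuous functions that contains
the constants, is closed under bounded suprema, and whose members are suprema of
continuous members. Consider costs $\Gamma:X\times\PP(Y)\to[0,\infty]$, with $X$
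Polish, that are lower semicontinuous and convex in the second argument. By
\cite[Theorem 6.1]{Pr} and the discussion following it, the dual of the weak
transport problem for $\Gamma$ can be restricted to $\mathcal E$ for all
marginals if and only if every $\Gamma(x,\cdot)$ decreases in the order defined
by $\mathcal E$.

If $\mathcal E$ separates points, its continuous members form a stable cone $E$
that defines the same order. An \emph{$\varepsilon$-dilation} is a kernel $P$
such that $\delta_y\ld P_y$ and $P_y$ is carried by the closed
$\varepsilon$-ball around $y$. The criterion of \cite{Pr} can be tested on small
dilations exactly when $E$ is local.

\begin{corollary}
The cone $E$ is local if and only if the following holds for every cost $\Gamma$
and every $\varepsilon>0$: if $\Gamma(x,\rho P)\le\Gamma(x,\rho)$ for all
$x,\rho$ and all $\varepsilon$-dilations $P$, then the dual problem can be
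restricted to $\mathcal E$ for all marginals.
\end{corollary}

\begin{proof}
Let $E$ be local and $\mu\ld\nu$. Split a one-step chain $M$ times as in Lemma
\ref{refine}, with $J$ the diagonal and $\varepsilon/2$ in place of
$\varepsilon$. Each $\Law(V_{j+1})$ arises from $\Law(V_j)$ by an
$\varepsilon$-dilation, and $\Law(V_M)\to\nu$ as $M\to\infty$. Lower
semicontinuity gives $\Gamma(x,\nu)\le\Gamma(x,\mu)$.

Conversely, let $u$ be as in \eqref{glue}, where we may assume $g<f$ on
$\partial U$. By compactness, for small $\varepsilon$ the function $u$ agrees on
each closed $\varepsilon$-ball with a member of $E$. So
$\Gamma(x,\rho):=\max u-\rho(u)$ does not increase under
$\varepsilon$-dilations. By the hypothesis and \cite[Theorem 6.1]{Pr}, it is
$\ld$-decreasing. Hence $u\in E$ by \eqref{bipolar}.
\end{proof}

\subsection{Martingales in CAT(0) Spaces}
One-step theorems of Strassen type in CAT(0) spaces were obtained by Gozlan,
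Malamut and Ohta \cite{GMO}. The convex order on these spaces can also be
realized in continuous time.

\begin{corollary}
Let $Y$ be a proper CAT(0) space and $\mu,\nu\in\PP_1(Y)$. Then
$\mu(f)\le\nu(f)$ for all geodesically convex $f\in\CC_1(Y)$ if and only if
there is a continuous process from $\mu$ to $\nu$ along which all these
functions are submartingales.
\end{corollary}

\begin{proof}
The convex functions satisfy \ref{S1}--\ref{S3}. They include the distance
functions, which gives \ref{S4}. Convexity along a geodesic is a local property,
so Remark \ref{sheaf} and Theorem \ref{main1} apply.
\end{proof}

In the same way, the convex $1$-Lipschitz functions on a compact CAT(0) space
form a local stable class. The convex Kantorovich--Rubinstein distance is
therefore realized by continuous paths.

\subsection{Uniform Algebras}
Let $\mathfrak A$ be a separable uniform algebra and $Y$ its spectrum, which is
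compact and metrizable. A probability $\rho$ on $Y$ is a \emph{Jensen measure}
for $x$ if $\log|h(x)|\le\rho(\log|h|)$ for all $h\in\mathfrak A$.

\begin{corollary}
A probability $\rho$ is a Jensen measure for $x$ if and only if there is a
continuous process in $Y$ with $X_0=x$ and $X_1\sim\rho$ such that
$\log|h(X)|\vee c$ is a submartingale for all $h\in\mathfrak A$ and $c\in\R$.
The process can be chosen so that every $h(X)$ is a conformal martingale.
\end{corollary}

\begin{proof}
Sufficiency follows by letting $c\to-\infty$. For necessity, let $E$ be the cone
of continuous $f$ with $f(y)\le\sigma(f)$ for every $y$ and every Jensen measure
$\sigma$ for $y$. It contains $\operatorname{Re}h$ and $\log|h|\vee c$, and it
is a stable cone. Gamelin and Sibony \cite{GS} proved that this notion of
subharmonicity is local on the spectrum; see also \cite{Ga}. In particular, a
continuous function that agrees near each point with a member of $E$ belongs to
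$E$. Now apply Remark \ref{sheaf} and Theorem \ref{main1} to $\delta_x\ld\rho$.
Both $h(X)$ and $h^2(X)$ are martingales, so $h(X)$ is conformal.
\end{proof}

Every point has a Jensen measure on the Shilov boundary \cite{Ga}. Every point
is therefore joined to that boundary by such a process inside $Y$. This holds
even when $Y$ contains no analytic disc, as in Stolzenberg's example \cite{Sto}.

\subsection{Two Classical Cases}
Let $F$ be the class of $1$-Lipschitz functions on a compact metric space. If
the space is geodesic, then $F$ is local by Remark \ref{sheaf}. Conversely, let
$(X,A)$ be a geodesic from $\delta_x$ to $\delta_y$ with $X$ continuous. Testing
with $-d_Y(\cdot,z)$, for $z$ in a countable dense set, gives
$\EE\,d_Y(X_s,X_t)\le\EE(A_t-A_s)$. So almost every path has length $d_Y(x,y)$.
Here Theorem \ref{main2} reduces to the familiar fact that a compact metric
space is geodesic exactly when being $1$-Lipschitz is a local property.

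For the increasing functions on a finite partially ordered set, the
$E$-submartingales are the increasing processes. The smallest jump set consists
of the diagonal and the pairs $(x,y)$ such that $y$ covers $x$.

\section{General Weak Transport Distances}\label{gen}

Let $Y$ be compact, and let $C:Y\times\PP(Y)\to[0,\infty]$ be lower
semicontinuous and convex in the second argument, with $C(x,\delta_x)=0$. We
call $W=W_C$ in \eqref{wot} a \emph{weak transport distance} if it satisfies the
triangle inequality and $W(\delta_x,\delta_y)+W(\delta_y,\delta_x)>0$ for
$x\ne y$. It may be asymmetric and may take the value $\infty$. For classical
costs, the following goes back to Levin and Milyutin \cite{LM}.

\begin{proposition}\label{general}
Let $W$ be a weak transport distance, and let $F$ be the set of continuous $f$
with $f(x)\le\rho(f)+C(x,\rho)$ for all $x$ and $\rho$. Then $F$ is a stable
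class and $W=D$.
\end{proposition}

\begin{proof}
By weak transport duality \cite[Theorem 1.3]{BBP},
\[
 W(\mu,\nu)=\sup_{\psi\text{ continuous}}\mu(\psi^C)-\nu(\psi),\qquad
 \psi^C(x):=\inf_\rho\ \rho(\psi)+C(x,\rho).
\]
Each $\psi^C$ is bounded and, by compactness, lower semicontinuous. The formula
thus extends $W$ to a sublinear, weakly lower semicontinuous function of pairs
of finite measures of equal mass. Since $W(\eta,\eta)=0$, we have
$W(\mu+\eta,\nu+\eta)\le W(\mu,\nu)$.

For the reverse inequality, put $m_j:=((n-j)\mu+j\nu+\eta)/n$. Removing common
mass gives $W(m_j,m_{j+1})\le\frac1nW(\mu+\eta,\nu+\eta)$. By the triangle
inequality,
\[
 W(\mu+\eta/n,\nu+\eta/n)\le W(\mu+\eta,\nu+\eta),
\]
and we let $n\to\infty$.

Hence $W(\mu,\nu)=w(\mu-\nu)$ for a sublinear function $w$ of signed measures,
which we set equal to $\infty$ when the total mass is nonzero. Passing to
convergent subsequences of positive and negative parts shows that $w$ is
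weak$^*$ lower semicontinuous on bounded sets. By the Krein--\v Smulian theorem
it is weak$^*$ lower semicontinuous. It is therefore the support function of the
set of continuous $f$ with $\mu(f)-\nu(f)\le W(\mu,\nu)$ for all $\mu,\nu$. This
set is $F$: one inclusion follows by taking $\mu=\delta_x$, the other by
integration. So $W=D$.

Properties \ref{S1}--\ref{S3} are immediate from the definition of $F$, and
\ref{S4} follows from $W(\delta_x,\delta_y)+W(\delta_y,\delta_x)>0$.
\end{proof}

Together with Theorem \ref{main2}, this shows that every weak transport distance
on a compact metric space has a smallest jump set, and that it is realized by
continuous paths if and only if its potentials $f=f^C$ form a local class.

\end{document}
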